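\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathcal E}}

\title{Species supertrees from erroneous gene trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Rodrigo modelled an estimated gene tree as a coalescent gene tree perturbed by exponential error. We ask whether the species tree can be recovered when the amount of error is unknown, taking the Robinson--Foulds distance as the metric. Counting triples or quartets does not work. Although each source of discordance is harmless by itself, together they make rooted triple consensus and ASTRAL statistically inconsistent at every error rate. On $n$ taxa this can happen even when every interior edge of the species tree has length at least $n\ln 2-O(\log n)$, and the constant $\ln 2$ is sharp. Nevertheless, for generic edge lengths, rooted input trees determine the species tree. We give a consistent polynomial-time estimator, based on linear invariants, that allows the error rates to be drawn from an arbitrary unknown distribution. If the genes share one unknown error rate and there are at least seven taxa, then this rate and the edge lengths are generically identifiable too. Thus topologies alone can separate estimation error from lineage sorting.
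\end{abstract}

\maketitle

\section{Introduction}

Species trees are now routinely built by estimating a tree for each of many genes and then combining these trees. Two things stand between such an input tree and the species tree. The true gene tree may differ from the species tree through incomplete lineage sorting, and the estimated gene tree may differ from the true one. A biologist sees only the combined effect. Is it safe to ignore the second effect, provided the errors favour no particular taxa? If not, can one correct for errors without knowing how frequent they are?

In the absence of estimation error the theory is well developed. The most probable rooted triple or unrooted quartet agrees with the species tree, so $R^*$ consensus \citep{deg09} and ASTRAL \citep{mir} are statistically consistent, and gene tree probabilities determine the species tree and its interior edge lengths \citep{adr1}. Less is known when errors are present. Roch and Warnow (2015) obtained positive results under a molecular clock. Roch, Nute and Warnow (2019) showed that long-branch attraction can mislead summary methods; in their examples the errors are biased, and are misleading even without lineage sorting. Zhang and Mirarab (2022) analysed ASTRAL under an error model that is specified one quartet at a time.

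Steel and Rodrigo (2008) proposed a model for the error in a whole tree, in which the probability of an estimate decays exponentially with its distance from the truth. Later work has treated its normalising constant \citep{bry}, a Bayesian extension \citep{mar} and rates of convergence \citep{din}. Steel and Rodrigo also composed this model with the coalescent. They showed that for gene trees on three taxa the correct triple is still the most probable, a property they called \emph{basic centrality}, and they used it to argue that maximum likelihood (ML) is consistent. Their argument counts triples inside larger input trees. If centrality held there too, one could find the species tree by counting triples, with no knowledge of the error rates.

In this paper, we show that for the Robinson--Foulds metric it does not hold there, and we determine how many taxa and how much lineage sorting are needed for it to fail. We show that the species tree can nonetheless be recovered without knowing the error rates, for all edge lengths outside a set of measure zero. We also give a different proof of Steel and Rodrigo's conclusion about ML for this metric, and extend it to an unknown error rate.

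The closest precedent for our positive results is the work of Allman, Degnan and Rhodes (2011b, 2018) on clade and split probabilities of error-free gene trees. From them we take the strategy of finding linear invariants by exchanging two taxa, and of proving generic non-vanishing with extreme edge lengths. The new task is to find invariants that survive an unknown error process.

\subsection{Terminology}

Let $X$ be a set of $n$ taxa. A \emph{species tree} is a rooted binary tree $\sigma$ on $X$ together with positive lengths $t=(t_e)$, in coalescent units, on its interior edges. A \emph{clade} is the set of taxa below a vertex of $\sigma$, and $a\wedge b$ is the most recent common ancestor of $a$ and $b$ in $\sigma$. A statement holds for \emph{generic} $t$ if it holds outside a set of Lebesgue measure zero.

If gene trees are unrooted, put $L=X$. If they are rooted, we attach an extra leaf $\rho$ to the root and put $L=X\cup\{\rho\}$. In both cases a tree is then an unrooted tree on $L$, which we identify with its set of non-trivial splits. We name a split by either of its sides, and write $abU$ for $\{a,b\}\cup U$. The rooted triple $ab|c$ is the quartet $ab|c\rho$. A \emph{basic set} is a four-element subset $Y$ of $L$, required to contain $\rho$ in the rooted case, and $T|Y$ is the quartet that $T$ induces on it. The tree $T^{ab}$ is $T$ with the labels $a$ and $b$ exchanged.

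If $P_1,\dots,P_m$ are rooted binary trees (possibly single leaves) whose leaf sets partition $L$, then $\langle P_1,\dots,P_m\rangle$ is the binary tree obtained by attaching them in this order along a path. The edges of this path give the splits $P_1\cdots P_j$ for $2\le j\le m-2$.

Finally, $N(S)$ is the number of binary trees that contain a compatible set $S$ of splits. A vertex of degree $m+1$ has $r(m)=(2m-3)!!$ resolutions, and $N(S)$ is the product of these numbers over the interior vertices of the tree $S$. Comparing $3\cdot5\cdots(2j-1)$ with $(2i+1)(2i+3)\cdots(2i+2j-3)$ gives, for $i,j\ge1$,
\begin{equation}\label{rr}
r(i+1)\,r(j+1)\le r(i+j),\quad\text{with strict inequality if } i,j\ge2 .
\end{equation}

\section{A model of lineage sorting and phylogenetic error}

The true gene tree $G$ is generated by the multispecies coalescent on $(\sigma,t)$, with one lineage per taxon. Write $\mu(G)$ for its probability, and $\mu(G;\E)$ for the probability that the gene tree is $G$ and the event $\E$ occurs. We use three standard facts \citep{deg05,adr1,adr2}.

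\begin{itemize}
\item[(C1)] $\mu(G)$ is a polynomial in the numbers $e^{-t_e}$, so it extends to edge lengths in $[0,\infty]$. If some edges have infinite length and the rest have finite positive length, then $\mu(G)>0$ exactly when $G$ contains the splits of the infinite edges.
\item[(C2)] On a basic set $Y$, the quartet $\sigma|Y$ has probability $1-\frac23e^{-\tau}$ and each other quartet has probability $\frac13e^{-\tau}$, where $\tau$ is the length of the central path of $\sigma|Y$.
\item[(C3)] Let $\E_{ab}$ be the event that neither $a$ nor $b$ takes part in a coalescence below $a\wedge b$. Then $\mu(G;\E_{ab})=\mu(G^{ab};\E_{ab})$, since lineages in one population are exchangeable.
\end{itemize}

Given $G$, the \emph{exponential model} with parameter $\beta>0$ produces a binary tree $T$ with probability proportional to $\exp(-\beta|G\triangle T|)$. Put $x=e^{2\beta}$ and $y=x-1$. All binary trees on $L$ have the same number of splits, so this probability is
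\begin{equation}\label{expo}
K_\beta(G,T)=\frac{x^{|G\cap T|}}{Z(G)} .
\end{equation}
The normalising constant $Z(G)$ depends on the shape of $G$ \citep{bry}. We observe only $T$, and we write $p$ for its distribution.

Our first theorem holds for a wider class of errors. A \emph{collapse process} retains a random subset $S$ of the splits of $G$, and then returns a uniformly random binary tree containing $S$. We require only that the probability $\pi(S|G)$ of retaining $S$ is positive for every $S\subseteq G$, and is unchanged when the taxa are relabelled. With $w(G,S)=\pi(S|G)/N(S)$, the probability of observing $T$ is
\begin{equation}\label{coll}
K(G,T)=\sum_{S\subseteq G\cap T}w(G,S).
\end{equation}
Let $\lambda(G,Y)>0$ be the probability that some retained split divides the basic set $Y$ into two pairs. The expansion used in the next proof is the one that underlies the distribution of the Robinson--Foulds metric \citep{ste88,bry}.

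\begin{proposition}\label{basic}
\mbox{}
\begin{itemize}
\item[(i)] The exponential model is a collapse process, and so is any mixture of exponential models over $\beta\in(0,\infty)$.
\item[(ii)] The matrix $K_\beta$ is invertible.
\item[(iii)] Under a collapse process, for any two quartets $q,q'$ on a basic set $Y$,
\[
\PP[T|Y=q]-\PP[T|Y=q']=\sum_{G|Y=q}\mu(G)\lambda(G,Y)-\sum_{G|Y=q'}\mu(G)\lambda(G,Y).
\]
\end{itemize}
\end{proposition}

\begin{proof}
We have $x^{|G\cap T|}=\sum_{S\subseteq G\cap T}y^{|S|}$. Hence (\ref{expo}) has the form (\ref{coll}), with
\begin{equation}\label{Z}
\pi(S|G)=\frac{y^{|S|}N(S)}{Z(G)},\qquad Z(G)=\sum_{S\subseteq G}y^{|S|}N(S).
\end{equation}
Averaging $\pi$ over $\beta$ completes (i).

The same expansion writes the matrix $(x^{|G\cap T|})$ as $\sum_S y^{|S|}\mathbf 1_S\mathbf 1_S^{\top}$, where $\mathbf 1_S$ is the indicator vector of the binary trees containing $S$. Each term is positive semidefinite, and the terms with $S$ binary sum to $y^{|L|-3}I$. The matrix is therefore positive definite, which gives (ii).

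If no split of $S$ divides $Y$ into two pairs, then the leaves in $Y$ lie in four different branches at one vertex of $S$. A uniform resolution of this vertex gives each quartet probability $\frac13$. For every other $S\subseteq G$ we have $T|Y=G|Y$. This proves (iii).
\end{proof}

In particular, these errors are unbiased in a strong sense. Given $G$, the true quartet $G|Y$ is the most probable one, and the two false quartets are equally probable.

\section{Statistical consistency when the error rates are unknown}

Suppose that $T_1,\dots,T_k$ are generated independently by the coalescent followed by a collapse process. This covers the case where each gene has its own parameter $\beta_i$, drawn independently from an unknown distribution.

\begin{theorem}\label{main}
Suppose that gene trees are rooted and $n\ge5$. For every topology $\sigma$ and every collapse process, the following hold for generic $t$.
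\begin{itemize}
\item[(i)] No species tree with a different topology gives the same distribution $p$, whatever its edge lengths and whatever collapse process follows it.
\item[(ii)] An estimator that uses only $T_1,\dots,T_k$, and runs in time polynomial in $n$ and $k$, returns $\sigma$ with probability tending to $1$ as $k\to\infty$.
\end{itemize}
\end{theorem}

The estimator is the same for all collapse processes. It is built from the following statistic, which we define for unrooted trees as well. Let $a,b,c,d$ be distinct leaves, with $d=\rho$ in the rooted case, and suppose that $W=L-\{a,b,c,d\}$ is non-empty. For an ordering $(P,Q,R)$ of $a,b,W$, let $p_{PQR}$ be the probability that $T=\langle c,P,Q,R,d\rangle$ for some rooted binary tree on $W$. Put
\[
\Xi(ab|cd)=p_{abW}-p_{baW}-p_{aWb}+p_{bWa}+p_{Wab}-p_{Wba}.
\]
Each ordering appears with its sign as a permutation. For a fixed topology and collapse process, $\Xi(ab|cd)$ is a polynomial in the numbers $e^{-t_e}$.

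\begin{proposition}\label{inv}
For any collapse process:
\begin{itemize}
\item[(i)] if $\sigma$ has a clade that contains $a$ and $b$ but neither $c$ nor $d$, then $\Xi(ab|cd)=0$;
\item[(ii)] if $\sigma$ displays $ac|bd$, and neither $acd$ nor $bcd$ is a split of $\sigma$, then $\Xi(ab|cd)\ne0$ for generic $t$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a tree on $W$. The six trees $\langle c,P,Q,R,d\rangle$ have the form $H\cup\{cP,Rd\}$ for a common set $H$ of splits. Substitute (\ref{coll}) into the signed sum of their probabilities. A set $S\subseteq H$ lies in all six trees. A set $S$ with $S-H=\{cP\}$ or $S-H=\{Rd\}$ lies in exactly two, and these have opposite signs. All such terms cancel, leaving only the sets $S$ that contain both $cP$ and $Rd$.

We now sum over the trees on $W$, and pair each ordering with its image under the exchange of $a$ and $b$. Since $w$ is invariant under relabelling, we obtain
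\begin{equation}\label{xi}
\Xi(ab|cd)=\sum_G\big(h_1(G)-h_2(G)+h_3(G)\big)\big(\mu(G)-\mu(G^{ab})\big).
\end{equation}
Here $h_j$ depends only on the collapse process, and $h_j(G)$ is positive if $G$ has type $j$ and zero otherwise, where the types are
\[
1:\ ca,\,cab\in G;\qquad 2:\ ca,\,bd\in G;\qquad 3:\ abd,\,bd\in G .
\]

(i) If $G$ has one of these types, then in both $G$ and $G^{ab}$ the leaves $a$ and $b$ are attached directly to the path from $c$ to $d$. So the first lineage to coalesce with $a$ is ancestral to $c$ or $d$, and the same is true for $b$. Neither coalescence can occur below $a\wedge b$. Thus each of the two gene trees forces $\E_{ab}$, and $\mu(G)=\mu(G^{ab})$ by (C3).

(ii) By (C1) it is enough to find lengths in $(0,\infty]$ for which $\Xi(ab|cd)\neq0$. Let $\Sigma$ be the non-empty set of splits of $\sigma$ that separate $a,c$ from $b,d$. Give their edges infinite length, and the other edges finite length. Trees of all three types display $ac|bd$, so the terms $\mu(G^{ab})$ in (\ref{xi}) vanish. The splits that define type 2 are compatible with $\Sigma$. Those of type 1 are compatible with $\Sigma$ only if $\Sigma=\{ac\}$, and those of type 3 only if $\Sigma=\{bd\}$. Outside these two cases, (C1) therefore gives $\Xi(ab|cd)<0$.

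Suppose that $\Sigma=\{ac\}$. Then $\sigma=\langle a,c,B,D\rangle$ with $b\in B$ and $d\in D$. Since $acd$ is not a split of $\sigma$, we have $|D|\ge2$, and we give the edge of the split $D$ infinite length too. This split is incompatible with $bd$, but compatible with $ca$ and $cab$. Now only type 1 has positive probability, so $\Xi(ab|cd)>0$.

The case $\Sigma=\{bd\}$ follows by exchanging $a$ with $b$ and $c$ with $d$, which exchanges types 1 and 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Call $\{u,u'\}\subset X$ a \emph{top pair} of $\sigma$ if $E=X-\{u,u'\}$ is a clade. As $n\ge5$, there is at most one. By Proposition~\ref{inv}, the following holds for generic $t$.
\begin{itemize}
\item[($*$)] If $\{a,b,c\}$ contains no top pair of $\sigma$, then $\Xi(ab|c\rho)=0$ if and only if $\sigma$ displays $ab|c$.
\end{itemize}

To place a top pair, let $\Omega$ be the probability that $T$ has the form $\langle\rho,u,u',E\rangle$ minus the probability that it has the form $\langle\rho,u',u,E\rangle$, with any tree on $E$. Cancelling in (\ref{coll}) as before gives
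\[
\Omega=\sum_{G\ni\rho u}g(G)\big(\mu(G)-\mu(G^{uu'})\big),\qquad g(G)>0 .
\]
If $\{u,u'\}$ is a clade, then $\Omega=0$ by (C3). Suppose instead that $\sigma=\langle\rho,u,u',E\rangle$, so that $u\wedge u'$ is the root and $u$ cannot coalesce below it. If $\rho u\in G$, then $u'$ is the last lineage to coalesce in $G^{uu'}$, so this gene tree forces $\E_{uu'}$. Hence
\[
\mu(G^{uu'})=\mu(G;\E_{uu'})\le\mu(G),
\]
with strict inequality for $G=\sigma$. So $\Omega>0$. By symmetry, $\Omega<0$ if $\sigma=\langle\rho,u',u,E\rangle$. The sign of $\Omega$ thus determines the arrangement of $u$, $u'$ and $E$.

For (i), suppose that a species tree with topology $\sigma'$ gives the same $p$. By Proposition~\ref{inv}(i) and ($*$), $\sigma'$ agrees with $\sigma$ on every triple that contains no top pair of $\sigma$. If $\sigma$ has no top pair, we are done. Otherwise, its top pair is also a top pair of $\sigma'$, and the sign of $\Omega$ shows that the remaining triples agree.

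For (ii), replace probabilities by observed frequencies to obtain $\hat\Xi$ and $\hat\Omega$, and proceed as follows.
\begin{enumerate}
\item On each set of three taxa, choose the triple $ab|c$ that minimises $|\hat\Xi(ab|c\rho)|$.
\item Look for a pair $\{u,u'\}$ such that $zz'|u$ and $zz'|u'$ were chosen for all distinct $z,z'\notin\{u,u'\}$. If there is one, reset the triples that contain both $u$ and $u'$ according to the sign of $\hat\Omega$, treating $|\hat\Omega|\le k^{-1/3}$ as zero.
\item Return the tree that displays the chosen triples, or any tree if there is none.
\end{enumerate}
With probability tending to $1$, step 1 is correct on every triple covered by ($*$). In that event a top pair passes the test in step 2, and if there is no top pair then no pair passes.

Nor can a second pair $\{v,v'\}$ pass when $\{u,u'\}$ is the top pair. Indeed, suppose that $v'\notin\{u,u'\}$, and choose $z\in\{u,u'\}-\{v\}$ and a taxon $z'\notin\{u,u',v,v'\}$. Step 1 chooses $z'v'|z$, so $\{v,v'\}$ fails. Finally, $\hat\Omega$ has mean $\Omega$ and variance at most $1/k$, so step 2 reads the sign of $\Omega$ correctly with probability tending to $1$.
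\end{proof}

\section{Relation to triple and quartet methods and their statistical inconsistency}

Call a species tree \emph{central} (for a given $\beta$) if, under the coalescent followed by the exponential model, $\sigma|Y$ is the unique most probable value of $T|Y$ for every basic set $Y$.

A \emph{plurality method} is one that returns a tree $T^*$ whenever, for every basic set $Y$, the unique most frequent quartet on $Y$ in the input is $T^*|Y$. Examples are $R^*$ consensus and any method that maximises the number of triples or quartets shared with the input, such as exact ASTRAL. By (C2) and Proposition~\ref{basic}(iii), these methods are consistent under lineage sorting alone, and under error alone.

\begin{theorem}\label{incon}
Let $\beta>0$ be arbitrary.
\begin{itemize}
\item[(i)] For rooted gene trees with $n\le4$, and for unrooted gene trees with $n\le5$, every species tree is central.
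\item[(ii)] For every larger $n$, there is a topology and a non-empty open set of edge lengths for which every plurality method converges to the same wrong tree.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $|L|=4$, then $\lambda(G,Y)$ is constant, and the claim follows from (C2) and Proposition~\ref{basic}(iii).

Let $L=Y\cup\{z\}$. Name the leaves in $Y$ so that $\sigma$ displays $ab|cd$ and $ab|c$, and so that either $d=\rho$ or $a\wedge d$ is at or above $a\wedge c$. Binary trees on five leaves have a single shape. So $\lambda(G,Y)$ takes one value when $z$ is in a cherry of $G$, and a larger value when $z$ is the middle leaf. By (C2) and Proposition~\ref{basic}(iii), the quartet $ab|cd$ is more probable than $ac|bd$ provided that
\[
\mu(\langle a,b,z,c,d\rangle)\ge\mu(\langle a,c,z,b,d\rangle).
\]
The gene tree on the right allows no coalescence below $b\wedge c$. The first such coalescence would have to join $a$ with $c$ or $b$ with $d$, and neither pair shares a population there. Hence this tree forces $\E_{bc}$, and (C3) gives the inequality. The quartet $bc|ad$ is treated by exchanging $a$ and $b$.

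(ii) Since $|L|\ge6$, we can partition $L$ into $A,\{a\},\{b\},B$ with $|A|,|B|\ge2$, and with $\rho\in B$ in the rooted case. Fix trees on $A$ and $B$, and put
\[
G_0=\langle A,a,b,B\rangle,\qquad G_1=\langle A,b,a,B\rangle,\qquad G_2=\langle a,b,A,B\rangle .
\]
Let $\sigma$ be $G_0$, rooted so that $A$, $Aa$ and $Aab$ are clades. Give length $\tau$ to the edge above $Aa$, and infinite length to the other interior edges. Then $\mu(G_0)=1-\frac23e^{-\tau}$ and $\mu(G_1)=\mu(G_2)=\frac13e^{-\tau}$.

Write $G_\nu=H\cup\{s_\nu\}$, where $s_0=Aa$, $s_1=Ab$ and $s_2=ab$. By (\ref{Z}), the probability that $s_\nu$ is retained from $G_\nu$ is $\lambda_\nu=V_\nu/(V+V_\nu)$, where
\[
V=\sum_{S\subseteq H}y^{|S|}N(S),\qquad V_\nu=\sum_{S\subseteq H}y^{|S|+1}N(S\cup\{s_\nu\}).
\]
In a tree $S\subseteq H$, the leaves $a$ and $b$ are adjacent to a common vertex. This vertex has $i\ge1$ further branches within $A$ and $j\ge1$ within $B$. It has $r(i+1)r(j+1)$ resolutions containing $s_0$, the same number containing $s_1$, and $r(i+j)$ containing $s_2$. For $S=\emptyset$ we have $i,j\ge2$. So (\ref{rr}) gives $\lambda_2>\lambda_0=\lambda_1$.

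Suppose that $Y$ consists of $a$, $b$, a leaf in $A$ and a leaf in $B$. Then the quartets $G_\nu|Y$ are distinct, and $\lambda(G_\nu,Y)=\lambda_\nu$. By Proposition~\ref{basic}(iii), $G_2|Y$ is the unique most probable quartet when $\mu(G_2)\lambda_2>\mu(G_0)\lambda_0$, that is, when
\begin{equation}\label{zone}
e^{\tau}<\frac{2+\lambda_2/\lambda_0}{3}.
\end{equation}
This holds for all small $\tau>0$. On any other basic set the three gene trees agree, so $G_2|Y$ is again the unique most probable quartet.

By (C1), these finitely many strict inequalities persist on an open set of finite edge lengths. There, by the law of large numbers, every plurality method converges to $G_2$.
\end{proof}

For $|L|=6$ we have $V=105+30y+3y^2$, $V_0=y(9+6y+y^2)$ and $V_2=y(15+6y+y^2)$. The bound that (\ref{zone}) places on $\tau$ tends to $\ln(11/9)\approx0.2$ as $\beta\to0$, and is about $0.009$ at $\beta=1$.

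With more taxa, the problem is no longer confined to short edges. Let $f_n(\beta)$ be the supremum, over species trees on $n$ taxa that are not central, of the length of the shortest interior edge.

\begin{theorem}\label{size}
For fixed $\beta>0$, and for rooted or unrooted gene trees,
\[
f_n(\beta)=n\ln2+O(\log n).
\]
The lower bound is realised by species trees on which every plurality method converges to a wrong tree.
\end{theorem}

\begin{proof}
Put $\ell=|L|$. By Proposition~\ref{keep} in the Appendix, $\lambda(G,Y)\ge\lambda^*=y\,2^{-\ell}\ell^{-1-y/2}$ for all $G$ and $Y$. Suppose that every interior edge has length at least $f$. By (C2), the difference in Proposition~\ref{basic}(iii), with $q=\sigma|Y$ and $q'\neq q$, exceeds $\frac13(\lambda^*-e^{-f})$. Hence $f_n(\beta)\le\ln(1/\lambda^*)$, which is the upper bound.

For the lower bound, take $|A|=\lfloor(\ell-2)/2\rfloor$ in the proof of Theorem~\ref{incon}(ii). Proposition~\ref{keep} gives
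\[
\lambda_0\le y\,\ell^{1+y}\,2^{2-\ell},\qquad \lambda_2\ge y\,\ell^{-2-y/2}.
\]
So (\ref{zone}) holds for some $\tau=n\ln2-O(\log n)$. By continuity, the other edges may be given finite lengths greater than $\tau$.
\end{proof}

Thus a probability of $2^{-n}n^{O(1)}$ that a true gene tree is discordant is enough to make plurality methods inconsistent, although they are consistent when this probability is zero.

\section{Technical remarks}

{\em Input trees with missing taxa.}

\noindent Theorem~\ref{main} extends to the supertree setting. Suppose that the rooted input trees have prescribed taxon sets $X_1,X_2,\dots$, and that every three taxa lie together in infinitely many $X_i$. Let the $\beta_i$ be drawn independently, from unknown distributions that depend only on $X_i$.

For each three taxa, take the taxon set $X'$ containing them that is most frequent among $X_1,\dots,X_k$, and estimate $\sigma|X'$ from the input trees on $X'$. If $|X'|\ge5$, use Theorem~\ref{main}. Otherwise use a plurality method, which is valid because the inequalities of Theorem~\ref{incon}(i) can be averaged over $\beta$. The interior edge lengths of $\sigma|X'$ are sums over disjoint non-empty sets of edges of $\sigma$, so they are generic when $t$ is. Every triple is therefore estimated consistently for generic $t$.

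\medskip
{\em Unrooted input trees.}

\noindent For unrooted gene trees we obtain a partial form of Theorem~\ref{main}(i). For generic $t$, any topology $\sigma'$ that gives the same $p$ contains every split $A|B$ of $\sigma$ with $|A|,|B|\ge3$.

If it did not, then $\sigma'$ would have a clade $C$ whose split is incompatible with $A|B$. Choose $a\in A\cap C$, $b\in B\cap C$, $c\in A-C$ and $d\in B-C$. Both $acd$ and $bcd$ are incompatible with $A|B$, so Proposition~\ref{inv} makes $\Xi(ab|cd)$ zero under $\sigma'$ and non-zero under $\sigma$, a contradiction. The splits identified in this way include the one that ASTRAL misses in Theorem~\ref{incon}(ii).

\section{Statistical consistency of ML and estimation of the error rate}

In this section gene trees are rooted and errors follow the exponential model. We first return to the setting of Steel and Rodrigo (2008). The values $\beta_i\ge\delta>0$ are known. The edge lengths are integrated out, independently for each gene, against a fixed prior, so the topology is the only parameter. The sets $X_i$ have the \emph{covering property}: for every three taxa, the proportion of $X_1,\dots,X_k$ that contain them has a positive lower limit.

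\begin{proposition}
In this setting, the ML species supertree is statistically consistent.
\end{proposition}

\begin{proof}
We use the criterion in the Appendix of Steel and Rodrigo (2008). It states that ML over a finite parameter set is consistent if, for any two parameters, there are events determined by the first $k$ observations whose probability tends to $1$ under the first parameter and to $0$ under the second.

Given $\sigma\ne\sigma'$, choose a basic set $Y$ on which they differ. Let $\chi(G)$ be $1$ if $G|Y=\sigma|Y$, $-1$ if $G|Y=\sigma'|Y$, and $0$ otherwise. For each $X_i$ containing the taxa of $Y$, Proposition~\ref{basic}(ii) lets us define $\phi_i=K_{\beta_i}^{-1}\chi$ on the trees with taxon set $X_i$. Given the true gene tree $G$, the mean of $\phi_i(T_i)$ is $\chi(G)$. By (C2), its unconditional mean is a positive constant under $\sigma$ and a negative constant under $\sigma'$.

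The $\phi_i$ are uniformly bounded, because $K_\beta^{-1}$ is continuous on $[\delta,\infty)$ and tends to the identity as $\beta\to\infty$. By Chebyshev's inequality, the events that the sum of these $\phi_i(T_i)$ over $i\le k$ is positive satisfy the criterion.
\end{proof}

Now suppose that all input trees have taxon set $X$ and share one unknown value of $\beta$. For three taxa, $p$ depends on $t$ and $\beta$ only through $(1-e^{-t})\,y/(y+3)$, so error and lineage sorting are confounded. Larger trees separate them.

\begin{theorem}\label{sep}
Let $n\ge7$. For every $\sigma$, every $\beta>0$ and generic $t$, the distribution $p$ determines $(\sigma,t,\beta)$, even among parameters in which $\beta$ and the edge lengths range over $[0,\infty]$. The joint ML estimate over this range converges almost surely to $(\sigma,t,\beta)$.
\end{theorem}

\begin{proof}
We express $e^{-2\beta}$ as a ratio of two linear functions of $p$.

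Let $C$ be a minimal clade of $\sigma$ with at least three taxa. It has the form $((a,a'),b)$ or $((a,a'),(b,b'))$. The set $L-C$ has at least four leaves, so it contains a cherry $\{v,v'\}$ of $\sigma$, viewed as a tree on $L$. If $|C|=3$, let $W$ be the leaf $v'$. If $|C|=4$, choose a further leaf $z\in L-C$, and let $W$ be the formal difference of trees
\[
W=((b',z),v')-((b',v'),z).
\]
In both cases, fix a rooted binary tree $U$ on the non-empty set of leaves not yet named. Extending our notation linearly to formal sums of trees, put
\begin{align*}
\Gamma_1&=\langle a,a',U,v,W,b\rangle-\langle a,a',v,U,W,b\rangle,\\
\Gamma_2&=\langle a,U,a',v,W,b\rangle-\langle a,v,a',U,W,b\rangle,
\end{align*}
and $\Lambda_j=p(\Gamma_j)-p(\Gamma_j^{a'b})$. We claim that
\begin{equation}\label{ratio}
\Lambda_2=e^{-2\beta}\Lambda_1
\end{equation}
for every $\beta$ and every species tree that has the clade $C$, resolved as in $\sigma$.

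Put $M_G(T)=x^{|G\cap T|}$, so that $p=\sum_G\mu(G)M_G/Z(G)$. Write $\mu=\mu_1+\mu_2+\mu_3$ according to three disjoint events. In the first, $a$ and $a'$ coalesce below $a\wedge b$. In the second, they do not, but $b$ and $b'$ do; this event is empty if $|C|=3$. The third is the remaining event $\E_{a'b}$.

By (C3), $\mu_3$ is invariant under exchanging $a'$ and $b$. So is $Z$, and hence $\mu_3$ contributes nothing to $\Lambda_j$. If $\mu_2(G)>0$, then $bb'\in G$, so $G$ contains neither $b'z$ nor $b'v'$. The two terms of $W$ then cancel in $M_G$, and $\mu_2$ also contributes nothing.

If $\mu_1(G)>0$, then $aa'\in G$, so no non-trivial split of $G$ separates $a$ from $a'$. The two terms of $\Gamma_j^{a'b}$ have $a$ and $a'$ at opposite ends, and differ only in splits that separate them. Thus $M_G(\Gamma_j^{a'b})=0$. Moreover, each term of $\Gamma_2$ comes from the corresponding term of $\Gamma_1$ by replacing the split $aa'$ with $aU$ or $av$. Thus $M_G(\Gamma_2)=M_G(\Gamma_1)/x$. This proves (\ref{ratio}), and shows that
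\[
\Lambda_1=\sum_G\mu_1(G)\,M_G(\Gamma_1)/Z(G).
\]

Here $M_G(\Gamma_1)$ is a positive multiple of
\[
\big(\mathbf 1[aa'U\in G]-\mathbf 1[aa'v\in G]\big)\big(\mathbf 1[b'z\in G]-\mathbf 1[b'v'\in G]\big),
\]
where the second factor is omitted if $|C|=3$. Give infinite length to the edge of the split $vv'$, and finite length to the others. This split is incompatible with $aa'v$ and with $b'v'$, so no term of $\Lambda_1$ is negative. Any tree containing the compatible splits $aa'$, $aa'U$, $vv'$ and (if $|C|=4$) $b'z$ gives a positive term. By (C1), $\Lambda_1\ne0$ for generic $t$.

Take $t$ for which $\Lambda_1\ne0$ and ($*$) holds, and suppose that $(\sigma',t',\beta')$ gives the same $p$. By continuity, Proposition~\ref{inv}(i) and (\ref{ratio}) remain valid for parameters in $[0,\infty]$. So $\sigma'$ agrees with $\sigma$ on all triples that contain no top pair of $\sigma$. By minimality, $C$ is disjoint from any top pair, so these triples include all those with at least two taxa in $C$. Hence $C$ is a clade of $\sigma'$, resolved as in $\sigma$.

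Now (\ref{ratio}) gives $e^{-2\beta'}=\Lambda_2/\Lambda_1=e^{-2\beta}$. By Proposition~\ref{basic}(ii), the two species trees give the same $\mu$. By (C2), $\sigma'=\sigma$ and $t'=t$.

Finally, the ML estimate minimises the Kullback--Leibler divergence of the empirical distribution from the model distribution. At the true parameter this divergence tends to zero almost surely, so the fitted distribution converges to $p$. The parameter space is compact and the model is continuous on it. Every limit point of the estimates therefore gives $p$, and so equals $(\sigma,t,\beta)$.
\end{proof}

\section{Discussion}

An error process can treat all taxa alike and still mislead, because it need not treat all tree shapes alike. Under the exponential model, the cherry $ab$ survives more readily than the more balanced split $Aa|bB$. When lineage sorting replaces the second with the first, it replaces a fragile true signal with a durable false one. Gene trees on three taxa cannot show this effect, since they all have the same shape.

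The same large trees also supply the remedy. Their probabilities satisfy relations that are lost when each tree is reduced to its triples, and these relations identify both the species tree and a common error rate.

Our results concern consistency, and we make no claim that the estimator of Theorem~\ref{main} uses data efficiently. The trees that it counts can be rare, so ML is the more natural choice when the model is trusted. Theorem~\ref{size} keeps $\beta$ fixed while $n$ grows, and so describes very noisy input trees; Theorem~\ref{incon}, by contrast, applies however small the error is.

Some questions remain. We have not determined whether identifiability really fails for some exceptional edge lengths, nor whether Theorem~\ref{sep} holds for $4\le n\le6$. For unrooted input we have not identified the cherries or the root. Our proofs also rely on the description of error in terms of splits, and metrics based on tree rearrangements will need other ideas.

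\section{Appendix: The probability that a split is retained}

The following estimate, which is uniform over tree shapes, was used in Theorem~\ref{size}.

\begin{proposition}\label{keep}
Let $G$ be a binary tree on $\ell$ leaves, and let $s\in G$ have a side of size $i+1$. Under (\ref{Z}),
\[
y\,\ell^{-1-y/2}\binom{\ell-2}{i}^{-1}\le\PP[s\in S]\le y\,\ell^{y}\binom{\ell-2}{i}^{-1}.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{Zb}
r(\ell-1)\le Z(G)\le\ell^{y/2}\,r(\ell-1).
\end{equation}
The lower bound is the term $S=\emptyset$ in (\ref{Z}).

For the upper bound, delete a leaf and root $G$ at its neighbour. The splits become clusters $C_1,\dots,C_{\ell-3}$, which we list in order of non-decreasing size. Let $S\subseteq\{C_1,\dots,C_{\nu-1}\}$. The root of $S$ has $D\ge\ell-\nu$ children: equality holds when all $\nu-1$ clusters are present, and deleting clusters cannot lower $D$. The cluster $C_\nu$ is the union of at least two, but not all, of these children. So (\ref{rr}) gives
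\[
\frac{N(S\cup\{C_\nu\})}{N(S)}\le\frac{r(D-1)}{r(D)}\le\frac1{2(\ell-\nu)-3}.
\]
Admitting the clusters one at a time in (\ref{Z}), we obtain
\[
Z(G)\le r(\ell-1)\prod_{D=3}^{\ell-1}\Big(1+\frac{y}{2D-3}\Big).
\]
Since $\frac1{2D-3}\le\frac12\ln\frac{D-1}{D-2}$, this proves (\ref{Zb}).

Put $m=\ell-2$ and $j=m-i$. Cutting the edge of $s$, and making each half of it a pendant edge, gives binary trees $G'$ and $G''$ on $i+2$ and $j+2$ leaves. As $N(S)$ is a product over vertices,
\[
\PP[s\in S]=y\,Z(G')Z(G'')/Z(G).
\]
By (\ref{Zb}), this lies between $y\ell^{-y/2}\theta$ and $y\ell^{y}\theta$, where
\[
\theta=\frac{r(i+1)r(j+1)}{r(m+1)}=\binom mi\Big/\binom{2m}{2i}.
\]
In Vandermonde's sum $\binom{2m}{2i}=\sum_h\binom mh\binom m{2i-h}$ there are at most $m+1$ non-zero terms, and by log-concavity the largest is $\binom mi^2$. Hence $\ell^{-1}\binom mi^{-1}\le\theta\le\binom mi^{-1}$, and the result follows.
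\end{proof}

\end{document}
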